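\documentclass[10pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\sinc}{\mathrm{sinc}}

\title{The worst-case loss of distributed source coding\\ in dense sensor networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random field on $[0,1]$ is sampled without noise by $N$ sensors, which separately compress long blocks of independent snapshots. Kashyap, Lastras-Monta\~no, Xia and Liu showed that, for a stationary Gaussian field, the sum rate needed for a given mean square error is bounded as $N$ grows by a constant that depends on the autocorrelation. We determine the exact worst-case loss relative to one encoder that sees the whole field. For every mean-square continuous Gaussian field and every sum rate, the error of distributed coding as $N\to\infty$ is at most $\kappa=1.4659\ldots$ times Shannon's distortion-rate function, a loss of about $1.66$ dB. No smaller constant is possible: there are stationary Gaussian fields on which every distributed code, with any number of sensors, loses a factor arbitrarily close to $\kappa$. We also find the best factor when the sensors may use $a\ge1$ times the centralized rate. Over all mean-square continuous fields, Gaussian or not, the best factor is $a\log\frac{a}{a-1}$ for $a>1$, and no finite factor exists for $a=1$.
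\end{abstract}

\section{Introduction}

Consider many small sensors that observe a spatial random process and report to a fusion center. Nearby sensors see almost the same value, but each must compress its data without seeing the data of the others. This paper asks how much that restriction can cost when the network is dense.

Marco et al.~\cite{marco} found that with identical scalar quantizers the sum rate grows without bound in the number $N$ of sensors. Kashyap, Lastras-Monta\~no, Xia and Liu~\cite{klxl} showed that distributed block codes avoid this growth. For a stationary Gaussian field with unit variance and autocorrelation $\rho$, they reach error $D$ at a sum rate of essentially $1/(2\theta^2)$. Here $\theta$ is chosen so that
\begin{equation}\label{eq:theta}
\rho(\tau)\ge\rho(\theta)>0\ \text{ on }[0,\theta],\qquad 1-\frac{\rho^2(\theta)}{1+\theta}\le D .
\end{equation}
They also bound the excess over a centralized scheme by essentially $D/(2\theta^2)$. Neuhoff and Pradhan~\cite{np} expressed the limiting rate of the same kind of scheme through the power spectrum of a process on the line. These bounds depend on the field, and they do not say whether another distributed code could do much better.

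The optimal sum rate of Gaussian distributed coding is known for two sources, for exchangeable positively correlated sources, and under certain matching conditions~\cite{wtv,wcw,yzx}. The general bounds on the loss that we know of are additive and proportional to the dimension. Zamir's argument~\cite{zamir} gives half a bit per source. For Gaussian sources, under a non-degradedness assumption, Yang, Zhang and Xiong~\cite{loss} showed that the worst loss grows like $0.1083$ bit per source; a related bound of $0.11$ bit per coordinate appears in~\cite{hop}. Such bounds say nothing about a dense network, where $N\to\infty$ and the total rate stays fixed. The loss has also been studied for exchangeable sources~\cite{chen} and for the CEO problem~\cite{eg,akg}.

We measure the loss multiplicatively. It then has a bound that depends neither on $N$ nor on the field, and we find the best such bound. The codes are Berger--Tung codes with the additive Gaussian test channel of~\cite{klxl}. The contribution lies in their analysis and in matching converses over all distributed codes. The Gaussian converse builds on Oohama's solution of the CEO problem~\cite{oohama}. For general fields we use the I-MMSE relation~\cite{gsv}, which has earlier been applied to additive test channels in~\cite{oz} and to comparisons with the rate-distortion function in~\cite{eot}. We combine it with the exponential randomization familiar from the ski-rental problem~\cite{karlin}.

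Section~\ref{sec:problem} fixes the model. Section~\ref{sec:dsc} describes the code and proves the Gaussian bound, and Section~\ref{sec:converse} shows that the bound is optimal. Section~\ref{sec:general} treats general fields. Examples and concluding remarks follow in Sections~\ref{sec:num} and~\ref{sec:concl}.

\subsection{Problem statement}\label{sec:problem}

\subsubsection{Model for the spatial process}

A \emph{field} is a real, measurable, mean-square continuous process $X=\{X(s):s\in[0,1]\}$ with finite second moments. We regard it as a random element of $L^2[0,1]$, with norm $\|\cdot\|$. The snapshots $X^{(1)},X^{(2)},\ldots$ are independent copies of $X$.

We call a field \emph{regular} if it is the restriction of a centered, strictly stationary process of unit variance whose autocorrelation is non-increasing on some interval $[0,\tau_0]$, $\tau_0>0$. The fields of~\cite{klxl} are the regular Gaussian fields. Our upper bounds do not need regularity, while the fields in our converses have it.

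\subsubsection{Assumptions on the sensor network}

Sensor $k$ sits at $s_k=(2k-1)/(2N)$. In a code of blocklength $m$, it maps $X^{(1)}(s_k),\ldots,X^{(m)}(s_k)$ to a message with at most $e^{mR_k}$ values. Logarithms are natural. There is no feedback and no communication between sensors. The fusion center forms reconstructions $\tilde X^{(i)}$ from all the messages, by any rule. The code may depend on the law of the field.

\subsubsection{Error criterion and sum rate}

Let $D_N(R)$ be the infimum of
\[
\frac1m\sum_{i=1}^m\E\|X^{(i)}-\tilde X^{(i)}\|^2
\]
over all $m$ and all codes with $\sum_kR_k\le R$. The reference is Shannon's distortion-rate function of the entire field,
\[
D^*(R)=\inf\{\E\|X-\hat X\|^2: I(X;\hat X)\le R\}.
\]
It bounds the error of every code of rate $R$ from below, even if one encoder sees all of $X$. In particular $D^*(R)\le D_N(R)$. We write $R_N(D)$ and $R^*(D)$ for the infimum of the rates at which $D_N$ and $D^*$ are at most $D$.

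Let $\bX=(X(s_1),\ldots,X(s_N))$. We define $d_N(R)$ and $d_N^*(R)$ in the same way for the problem of reproducing $\bX$ under the error $\frac1N\E|\bX-\hat\bX|^2$. By time sharing, $d_N$ is convex, and hence continuous for $R>0$. Finally, let $n(s)$ be the sensor location nearest to $s$, and put
\[
\epsilon_N^2=\int_0^1\E\big(X(s)-X(n(s))\big)^2ds .
\]
Mean-square continuity gives $\epsilon_N\to0$.

\subsection{Contributions}

Define
\begin{align}
g(a)&=\sup_{x,\lambda>0}\ \frac{x+\lambda/(1+\lambda)}{x+\lambda(1+\lambda)^{-1/a}e^{-x/a}}\qquad(a\ge1),\label{eq:g}\\
h(a)&=a\log\frac a{a-1}\qquad(a>1),\qquad h(1)=\infty.\notag
\end{align}
The function $g$ is non-increasing, and taking $x$ large shows that $g(a)>1$. For $a=1$ the ratio in~\eqref{eq:g} increases with $\lambda$ towards $(1+x)/(x+e^{-x})$. This is largest at the positive root $x_0=1.14619\ldots$ of $e^x=x+2$. Therefore
\[
\kappa:=g(1)=\frac{x_0+2}{x_0+1}=1.4659\ldots
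\]

Fix $a\ge1$. We ask for the smallest $b$ such that
\begin{equation}\label{eq:goal}
\limsup_{N\to\infty}D_N(aR)\le b\,D^*(R)\qquad\text{for all }R>0
\end{equation}
holds for every field in a given class.
\begin{enumerate}
\item For Gaussian fields the answer is $g(a)$, and it is the same for regular Gaussian fields (Theorems~\ref{thm:gauss} and~\ref{thm:gconv}). In particular, the limiting sum rate for error $D$ is at most $R^*(D/\kappa)$.
\item For all fields the answer is $h(a)$, and it is the same for regular fields (Theorems~\ref{thm:gen} and~\ref{thm:genconv}).
\end{enumerate}
For the error at the sensor locations, the upper bounds hold exactly for every $N$. The case $a<1$ needs no discussion: a spatially constant Gaussian field has $D^*(R)=e^{-2R}$, so no finite $b$ works.

\section{Distributed coding}\label{sec:dsc}

\subsection{Encoding and decoding}

For $\gamma\ge0$ let $\bU=\sqrt{\gamma/N}\,\bX+\bZ$, where $\bZ$ is standard Gaussian and independent of $\bX$. Up to scaling, this is the test channel of~\cite{klxl} with noise variance $N/\gamma$. Put
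\[
\cI(\gamma)=I(\bX;\bU),\qquad \mmse(\gamma)=\tfrac1N\E\big|\bX-\E[\bX|\bU]\big|^2 .
\]
If $\bX$ is deterministic, then $d_N=0$ and all our bounds on $d_N$ are trivial. We exclude this case, so that $\cI(\gamma)>0$ for $\gamma>0$.

\begin{lem}\label{lem:bt}
For any field and any $\gamma,\epsilon>0$, some code has error at most $\mmse(\gamma)+\epsilon$ on the samples, with
\[
\sum_kR_k\le\cI(\gamma)+\epsilon,\qquad R_k\le\frac{\gamma\,\Var X(s_k)}{2N}+\epsilon .
\]
Consequently $d_N(\cI(\gamma))\le\mmse(\gamma)$.
\end{lem}

This is the Berger--Tung inner bound. Appendix~\ref{app:bt} gives the reduction to finite alphabets.

\subsection{Reconstructing the continuous field}

The fusion center uses its estimate of $X(s_k)$ on the whole interval of length $1/N$ centered at $s_k$.

\begin{lem}\label{lem:samp}
For any field and any $R>0$,
\[
\sqrt{D_N(R)}\le\sqrt{d_N(R)}+\epsilon_N,\qquad \Big|\sqrt{d_N^*(R)}-\sqrt{D^*(R)}\Big|\le\epsilon_N .
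\]
Hence, if $d_N(aR)\le b\,d_N^*(R)$, then
\begin{equation}\label{eq:finite}
\sqrt{D_N(aR)}\le\sqrt{b\,D^*(R)}+(1+\sqrt b)\,\epsilon_N .
\end{equation}
\end{lem}

\begin{proof}
Identify vectors in $\mathbb R^N$ with step functions. The error on the samples becomes the squared $L^2$ distance, and $\E\|X-\bX\|^2=\epsilon_N^2$. The triangle inequality gives the first bound. It also gives $\sqrt{D^*}\le\sqrt{d_N^*}+\epsilon_N$, since a channel with input $\bX$ is a channel with input $X$. (The samples are almost surely functions of $X\in L^2$, being mean-square limits of local averages.)

Conversely, given a reproduction $\hat X$ of $X$, let $\hat\bX$ be its orthogonal projection on the step functions. Then $I(\bX;\hat\bX)\le I(X;\hat X)$ and $\|\bX-\hat\bX\|\le\|\bX-\hat X\|$. So $\sqrt{d_N^*}\le\sqrt{D^*}+\epsilon_N$.
\end{proof}

\subsection{Sum rate}

For Gaussian fields, the comparison with centralized coding can be made one eigenvalue at a time.

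\begin{lem}\label{lem:scalar}
Let $a\ge1$, $b=g(a)$ and $c=b-1$. For all $0<\delta\le\lambda$,
\begin{equation}\label{eq:scalar}
c\log(1+\lambda)+\frac{\lambda}{1+\lambda}\le ac\log\frac\lambda\delta+b\delta .
\end{equation}
\end{lem}

\begin{proof}
Put $x=a\log(\lambda/\delta)-\log(1+\lambda)$, so that $\delta=\lambda(1+\lambda)^{-1/a}e^{-x/a}$. The claim is that $\lambda/(1+\lambda)\le cx+b\delta$.

If $x>0$, then~\eqref{eq:g} gives $x+\lambda/(1+\lambda)\le b(x+\delta)$, which is the claim. If $x\le0$, then $\delta\ge\lambda/(1+\lambda)$. Moreover, since $a\ge1$ and $\delta\le\lambda$,
\[
-x\le\log(1+\lambda)-\log\frac\lambda\delta=\log\Big(\delta+\frac\delta\lambda\Big)\le\log(1+\delta)\le\delta .
\]
Thus $cx+b\delta\ge(b-c)\delta=\delta\ge\lambda/(1+\lambda)$.
\end{proof}

\begin{thm}\label{thm:gauss}
For every Gaussian field, every $N$, every $R>0$ and every $a\ge1$,
\[
d_N(aR)\le g(a)\,d_N^*(R).
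\]
Consequently~\eqref{eq:finite} and~\eqref{eq:goal} hold with $b=g(a)$.
\end{thm}

\begin{proof}
Let $\mu_j$ be the positive eigenvalues of $\frac1N\mathrm{Cov}(\bX)$. Then
\[
2\cI(\gamma)=\sum_j\log(1+\gamma\mu_j),\qquad \mmse(\gamma)=\sum_j\frac{\mu_j}{1+\gamma\mu_j}.
\]
Choose $\gamma$ with $\cI(\gamma)=aR$. Reverse water-filling~\cite{ct} provides $0<\delta_j\le\mu_j$ with $\sum_j\log(\mu_j/\delta_j)=2R$ and $\sum_j\delta_j=d_N^*(R)$. Apply~\eqref{eq:scalar} to each pair $(\gamma\mu_j,\gamma\delta_j)$ and add:
\[
2c\,\cI(\gamma)+\gamma\,\mmse(\gamma)\le2acR+b\,\gamma\,d_N^*(R).
\]
The first terms on the two sides are equal, so $\mmse(\gamma)\le b\,d_N^*(R)$. Lemmas~\ref{lem:bt} and~\ref{lem:samp} complete the proof.
\end{proof}

The code retains the per-sensor scaling sought in~\cite{klxl}. Indeed, $\gamma\,\mmse(\gamma)\le2\cI(\gamma)=2aR$, while $\mmse(\gamma)\ge d_N^*(aR)$. The latter tends to $D^*(aR)$, which is positive for a non-deterministic Gaussian field. So $\gamma$ is bounded in $N$, and Lemma~\ref{lem:bt} gives $R_k=O(1/N)$ for every sensor.

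\begin{cor}\label{cor:rate}
For every Gaussian field and every $D>0$,
\[
R^*(D)\le\liminf_{N\to\infty}R_N(D)\le\limsup_{N\to\infty}R_N(D)\le R^*(D/\kappa).
\]
If the field is regular, $D\le1/2$, and $\theta$ satisfies~\eqref{eq:theta}, then $R^*(D/\kappa)\le\frac12\lceil1/\theta\rceil\log(11/D)$.
\end{cor}

\begin{proof}
The lower bound follows from $D^*\le D_N$. If $0<D'<D/\kappa$ and $R>R^*(D')$, then Theorem~\ref{thm:gauss} gives $D_N(R)<D$ for large $N$. The function $R^*$ is finite and convex on $(0,\infty)$, hence continuous, and the upper bound follows.

For the last claim, replace $X$ by its averages over $\lceil1/\theta\rceil$ equal intervals. Each average has variance between $\rho(\theta)$ and $1$. The error is therefore at most $1-\rho(\theta)\le1-\sqrt{1-D}\le0.586D$. Describing each average with error $D/11$ costs at most $\frac12\log(11/D)$. The two errors are orthogonal, and $0.586+1/11<1/\kappa$.
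\end{proof}

Condition~\eqref{eq:theta} forces $\theta\le2D$ when $D\le1/2$. Thus, even in terms of $\theta$ alone, the order $\theta^{-2}$ of~\cite{klxl} improves to $\theta^{-1}\log\theta^{-1}$.

\section{Optimality of the comparison with centralized coding}\label{sec:converse}

The ratio in~\eqref{eq:g} comes from sources that consist of a common Gaussian component and independent noises. A mean-square continuous stationary field does not have this form: its noise is correlated over short distances, and a dense network might exploit that. We therefore make the common component periodic and give it the same local covariance as the noise. Then even full cooperation within a period is of almost no use.

\subsection{Error analysis for an exchangeable source}

Let $Y_j=\sigma+\xi_j$ for $0\le j<B$, where $B\ge2$ and the variables $\sigma\sim\mathcal N(0,\lambda)$ and $\xi_j\sim\mathcal N(0,x)$ are independent. We use the converse for the Gaussian CEO problem~\cite{oohama,ptr}. Suppose that $B$ encoders separately compress i.i.d.\ copies of the $Y_j$ at sum rate $r$, and that the decoder estimates $\sigma$ with mean square error $d\le\lambda$. Then, for every $B$ and every blocklength,
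\begin{equation}\label{eq:ceo}
r\ge\frac12\log\frac\lambda d+\frac x2\Big(\frac1d-\frac1\lambda\Big).
\end{equation}

\begin{lem}\label{lem:exch}
Let $r=\frac12(x+\log(1+\lambda))$. Every distributed code of sum rate at most $r$ reproduces $Y_0,\ldots,Y_{B-1}$ with average mean square error at least
\[
\Delta_B=\frac{B-1}{B}\,x\,e^{-2r/(B-1)}+\Big(\sqrt{\tfrac{\lambda}{1+\lambda}}-\sqrt{\tfrac xB}\Big)_+^2 .
\]
Moreover $\Delta_B\to x+\lambda/(1+\lambda)$ as $B\to\infty$.
\end{lem}

\begin{proof}
Split the error vector into its component along $(1,\ldots,1)$ and the orthogonal component. In the orthogonal subspace the source consists of $B-1$ independent $\mathcal N(0,x)$ variables. Shannon's bound for these gives the first term.

The other component contributes the error in estimating $\frac1B\sum_jY_j=\sigma+\frac1B\sum_j\xi_j$. The right side of~\eqref{eq:ceo} decreases in $d$ and equals $r$ at $d=\lambda/(1+\lambda)$. So every estimate of $\sigma$ has error at least $\lambda/(1+\lambda)$. The triangle inequality gives the second term.
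\end{proof}

\subsection{Bounding the loss from below}

\begin{thm}\label{thm:gconv}
Let $a\ge1$ and $0<b<g(a)$. There are a regular Gaussian field and a rate $R>0$ such that
\[
\inf_{N\ge1}D_N(aR)>b\,D^*(R).
\]
\end{thm}

\begin{proof}
Choose $x,\lambda$ for which the ratio in~\eqref{eq:g} exceeds $b$, and let $r$ be as in Lemma~\ref{lem:exch}. Take integers $M\ge1$, $L>2M$ and $B\ge2$, and set $R=(L-2M)r/a$.

\emph{The field.} With $\sinc(\tau)=\sin(\pi\tau)/(\pi\tau)$, let
\[
\varphi(\tau)=\sinc(\tau)\,(1-|\tau|/M)_+ .
\]
This function is continuous, and it is positive definite as a product of two positive definite functions. It vanishes for $|\tau|\ge M$ and at all nonzero integers, and $\varphi(0)=1$. Also $w_M:=\int\varphi^2$ increases to $1$ as $M\to\infty$.

Let $Z$ and $S$ be independent centered stationary Gaussian processes on $\mathbb R$ with covariances
\[
x\,\varphi(\tau)\qquad\text{and}\qquad\lambda\sum_{k\in\mathbb Z}\varphi(\tau+kL),
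\]
respectively. The second function is positive definite, since its Fourier coefficients are nonnegative multiples of values of $\hat\varphi\ge0$. The process $S$ has period $L$. Put $F=S+Z$ and $X(s)=F(BLs)$. For $0\le\tau\le1$ the covariance of $F$ is $(\lambda+x)\varphi(\tau)$, which decreases. Hence $X/\sqrt{\lambda+x}$ is regular. Scaling does not affect the claim, so we work with $X$.

\emph{A decomposition.} Fix an offset $u\in[0,1)$. Put $\xi_n=Z(n+u)$ for $n\in\mathbb Z$, and $\sigma_l=S(l+u)$ for $0\le l<L$. These variables are independent, with variances $x$ and $\lambda$ respectively, and
\[
Y_n:=F(n+u)=\sigma_{n\bmod L}+\xi_n .
\]
Define $Z^\circ$ and $S^\circ$ by
\[
Z(y)=\sum_n\xi_n\varphi(y-n-u)+Z^\circ(y),\qquad S(y)=\sum_n\sigma_{n\bmod L}\,\varphi(y-n-u)+S^\circ(y).
\]
The two covariance formulas show that $Z^\circ$ and $S^\circ$ are uncorrelated with every $\xi_n$ and every $\sigma_l$. They are therefore independent of these variables. With $F^\circ=S^\circ+Z^\circ$,
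\begin{equation}\label{eq:decomp}
F(y)=\sum_nY_n\,\varphi(y-n-u)+F^\circ(y).
\end{equation}

\emph{Centralized coding.} Take $u=0$. Describe each $\sigma_l$ through its own Gaussian test channel, with mutual information $R/L$ and error $\lambda e^{-2R/L}$. Reproduce $F(y)$ by $\sum_n\hat\sigma_{n\bmod L}\,\varphi(y-n)$. Since $L>2M$, the nonzero terms of this sum have distinct residues. With $w(y)=\sum_n\varphi(y-n)^2$, the mean square error at $y$ is
\[
x+\lambda(1-w(y))+\lambda e^{-2R/L}w(y).
\]
The average of $w$ over $[0,BL]$ is $w_M\le1$, so
\begin{equation}\label{eq:gcen}
D^*(R)\le x+\lambda(1-w_M)+\lambda e^{-2R/L}.
\end{equation}

\emph{Distributed coding.} Take any $N$ and any code of blocklength $m$ and sum rate at most $aR$. For $0\le j<B$, let $W_j$ collect the messages of the sensors with $BLs_k\in[jL,(j+1)L)$.

Fix $u$, and call a residue $l$ \emph{inner} if $M\le l<L-M$. If $n=jL+l$ with $l$ inner, then $\varphi(\cdot-n-u)$ vanishes outside $(jL,(j+1)L)$. Let $\Xi$ consist, for all $m$ snapshots, of the values of $F^\circ$ at the sensors and of all $Y_n$ whose residue is not inner. Then $\Xi$ is independent of the $Y_n$ with inner residues.

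By~\eqref{eq:decomp}, for each fixed value of $\Xi$ the message $W_j$ is a function of
\[
\big(Y^{(i)}_{jL+l}:\ l\text{ inner},\ 1\le i\le m\big).
\]
As $(l,i)$ varies, the vectors $(Y^{(i)}_{jL+l})_{0\le j<B}$ are independent copies of the source in Lemma~\ref{lem:exch}. So for each value of $\Xi$ we have a $B$-encoder code for that source. Its blocklength is $m(L-2M)$, and its sum rate is at most $aR/(L-2M)=r$. Apply the lemma and average over $\Xi$. The mean error of the reconstruction at the points $jL+l+u$, with $l$ inner, is at least $\Delta_B$.

This holds for every $u$. Since $\int_0^{BL}f=\int_0^1\sum_{n=0}^{BL-1}f(n+u)\,du$, we obtain
\begin{equation}\label{eq:gdis}
D_N(aR)\ge\frac{L-2M}{L}\,\Delta_B\qquad\text{for all }N.
\end{equation}

Now let $M$, $L/M$ and $B$ tend to infinity. The right side of~\eqref{eq:gdis} tends to the numerator in~\eqref{eq:g}. Since $e^{-2R/L}\to e^{-2r/a}=(1+\lambda)^{-1/a}e^{-x/a}$, the right side of~\eqref{eq:gcen} tends to the denominator. Sufficiently large values of the parameters give the claim.
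\end{proof}

The proof does not use the positions of the sensors, so no other deployment helps. Also, because $g(a)>1$ for all $a$, no fixed multiple of the centralized rate suffices to match the centralized error on every regular Gaussian field.

\section{General fields}\label{sec:general}

\subsection{Sum rate}

For a general field we cannot work eigenvalue by eigenvalue. Instead we time-share among test channels of different strengths.

\begin{thm}\label{thm:gen}
For every field, every $N$, every $R>0$ and every $a>1$,
\[
d_N(aR)\le h(a)\,d_N^*(R).
\]
Consequently~\eqref{eq:finite} and~\eqref{eq:goal} hold with $b=h(a)$.
\end{thm}

\begin{proof}
Let $\hat\bX$ be any reproduction with $I(\bX;\hat\bX)\le R$ and finite error $D$, and take $\bZ$ independent of $(\bX,\hat\bX)$. Zamir's argument~\cite{zamir}, also used in~\cite{klxl}, bounds $I(\bX;\bU|\hat\bX)$ by the capacity of a Gaussian channel with input $\bX-\hat\bX$. This gives
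\begin{equation}\label{eq:zamir}
\cI(\gamma)\le I(\bX;\hat\bX)+I(\bX;\bU|\hat\bX)\le R+\frac N2\log\Big(1+\frac{\gamma D}N\Big)\le R+\frac{\gamma D}2 .
\end{equation}
The I-MMSE relation~\cite{gsv}, valid for every vector with finite second moments, states that $\cI'(\gamma)=\frac12\mmse(\gamma)$.

If $\sup_\gamma\cI(\gamma)\le aR$, then $d_N(aR)\le\mmse(\gamma)\le N/\gamma$ for all $\gamma>0$, and we are done. Assume the contrary. Put $t=\log\frac a{a-1}$, so that $a=e^t/(e^t-1)$ and $h(a)=at$. For $\beta>0$, let $\Gamma$ have density
\[
\frac{e^{\gamma/\beta}}{\beta(e^t-1)},\qquad0\le\gamma\le t\beta .
\]
The law of $\Gamma/\beta$ does not depend on $\beta$. So $\E\,\cI(\Gamma)$ increases continuously from $0$ towards $\sup\cI$ as $\beta$ grows, and we can choose $\beta$ with $\E\,\cI(\Gamma)=aR$.

The function $e^{\gamma/\beta}(\cI+\beta\cI')$ is the derivative of $\beta e^{\gamma/\beta}\cI$, and $\cI(0)=0$. Together with~\eqref{eq:zamir}, this yields
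\[
\E\,\cI(\Gamma)+\frac\beta2\,\E\,\mmse(\Gamma)=a\,\cI(t\beta)\le aR+\frac\beta2\,atD .
\]
Hence $\E\,\mmse(\Gamma)\le h(a)D$. By convexity of $d_N$ and Lemma~\ref{lem:bt},
\[
d_N(aR)\le\E\,d_N(\cI(\Gamma))\le\E\,\mmse(\Gamma)\le h(a)D .
\]
Take the infimum over $\hat\bX$ and apply Lemma~\ref{lem:samp}.
\end{proof}

The choice $a=e/(e-1)$ gives $h(a)=a$. As in Corollary~\ref{cor:rate}, every field therefore satisfies
\[
\limsup_{N\to\infty}R_N(D)\le\frac e{e-1}\,R^*\Big(\frac{e-1}e\,D\Big)\qquad(D>0).
\]

\subsection{Bounding the loss from below}

In the hard example, each cell of the field carries a string of symbols. Only a prefix of the string is new, and the rest repeats in distant cells. A centralized encoder knows how long the prefix is, but a local encoder does not. This is the situation of coding with side information at the decoder~\cite{wz}.

Fix $p\in(0,1)$ and integers $q,J\ge2$. Let $\Omega=\{1,\ldots,q\}^J$. Let $\psi_\omega$, $\omega\in\Omega$, be smooth orthonormal functions with zero integral and compact support in $(0,1)$. A \emph{depth} is a random variable $V\in\{1,\ldots,J\}$ with $\Pr(V\ge v)=(1-p)^{v-1}$. For a string $G\in\Omega$, we write $G[v]$ for its $v$th symbol and $G[{>}v]$ for the symbols after that one.

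\begin{lem}\label{lem:prefix}
Let $G$ be uniform on $\Omega$, let $U$ be any random variable, and let the depth $V$ be independent of $(G,U)$. Put $S=(V,G[{>}V])$ and $\delta=\E\|\psi_G-\E[\psi_G|U,S]\|^2$. Then
\[
\frac p{\log q}\,I(G;U|S)+\delta\ge1-\eta,\qquad\text{where }\eta=(1-p)^{J-1}+\frac{\log2}{\log q}.
\]
\end{lem}

\begin{proof}
Let $c_v=\E\sum_\omega\Pr(G=\omega\,|\,U,G[{>}v])^2$. By orthonormality, $\delta=1-\sum_v\Pr(V=v)c_v$.

A draw from the conditional law of $G$ given $(U,G[{>}v])$ equals $G$ with probability $c_v$. Its $v$th symbol is therefore correct with probability at least $c_v$. Fano's inequality gives
\[
I(G[v];U\,|\,G[{>}v])\ge c_v\log q-\log2 .
\]
By the independence of $V$ and the chain rule,
\[
I(G;U|S)=\sum_{v=1}^J\Pr(V\ge v)\,I(G[v];U\,|\,G[{>}v]).
\]
Now $p\Pr(V\ge v)=\Pr(V=v)$ for $v<J$, and $p\sum_v\Pr(V\ge v)\le1$. Hence
\[
\frac p{\log q}\,I(G;U|S)\ge\sum_{v<J}\Pr(V=v)c_v-\frac{\log2}{\log q}\ge1-\delta-\eta.\qedhere
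\]
\end{proof}

\begin{thm}\label{thm:genconv}
Let $a\ge1$ and $0<b<h(a)$. There are a regular field and a rate $R>0$ such that
\[
\inf_{N\ge1}D_N(aR)>b\,D^*(R).
\]
In particular, for $a=1$ this holds with arbitrarily large $b$.
\end{thm}

\begin{proof}
\emph{The field.} Take integers $L,B\ge2$. For each residue $l$ modulo $L$, draw a depth $V_l$ and a uniform string $T_l\in\Omega$. For each $n\in\mathbb Z$ with residue $l$, form a string $G_n$ whose first $V_l$ symbols are fresh and uniform, and whose other symbols are those of $T_l$. Let $\Theta$ be uniform on $[0,1)$. All these draws are independent. Define
\[
F(y)=\sum_n\psi_{G_n}(y+\Theta-n),\qquad X(s)=F(BLs).
\]
We call $[n-\Theta,n+1-\Theta]$ cell $n$.

The sequence $(G_n)$ is stationary, so $F$ is strictly stationary. It is centered and has unit variance. Its paths have uniformly bounded derivatives of each order, so $\rho$ is smooth, with $\rho'(0)=0$ and $\rho''(0)<0$. Thus $X$ is regular.

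\emph{Centralized coding.} Fix an integer $K<J$ and $\epsilon>0$. Describe all the pairs $(V_l,T_l)$. For each $0\le n\le BL$ whose depth is at most $K$, describe the fresh symbols of $G_n$, and reproduce that cell. Reproduce the other cells by zero. If $\Theta$ were known, the error would be $\Pr(V>K)=(1-p)^K$.

The reproduction is Lipschitz in $\Theta$, with a constant that does not depend on $B$. So rounding $\Theta$ down to a finite grid, chosen independently of $B$, adds at most $\epsilon$ to the error. The entropy of the whole description is at most
\[
R:=C+(BL+1)\,\mu\log q,\qquad \mu=\E[V\mathbf 1\{V\le K\}],
\]
where $C$ does not depend on $B$. We have
\begin{equation}\label{eq:ncen}
D^*(R)\le(1-p)^K+\epsilon,\qquad p\mu=1-(1+pK)(1-p)^K .
\end{equation}

\emph{Distributed coding.} Take any $N$ and any code of blocklength $m$, sum rate at most $aR$ and error $D$. Let $W_j$ collect the messages of the sensors with $BLs_k\in[jL,(j+1)L)$. It is a function of the $m$ snapshots of $\Theta,G_{jL},\ldots,G_{(j+1)L}$. Call $n=jL+l$ \emph{inner} if $0\le j<B$ and $1\le l<L$. Every inner cell lies in $[0,BL]$.

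Reveal to the decoder the collection $\Xi$ of all snapshots of
\[
\Theta,\qquad G_{jL}\quad(0\le j\le B),\qquad S_l=(V_l,T_l[{>}V_l])\quad(1\le l<L).
\]
Given $\Xi$, the inner strings $G_n^{(i)}$ are independent over $(n,i)$, and $W_j$ depends only on those in block $j$. This has two consequences. First, writing $j(n)$ for the block of $n$,
\[
maR\ge\sum_jH(W_j)\ge\sum_{n\text{ inner}}\ \sum_{i=1}^m I\big(G_n^{(i)};W_{j(n)}\,\big|\,\Xi\big).
\]
Second, the conditional law of $G_n^{(i)}$ given $\Xi$ and all the messages depends only on $(\Xi,W_{j(n)})$. Therefore
\[
D\ge\frac1{mBL}\sum_{n\text{ inner}}\ \sum_{i=1}^m\delta_{n,i},\qquad
\delta_{n,i}=\E\big\|\psi_{G_n^{(i)}}-\E[\psi_{G_n^{(i)}}|W_{j(n)},\Xi]\big\|^2 .
\]

Fix an inner $n=jL+l$ and a time $i$. Put $G=G_n^{(i)}$, $V=V_l^{(i)}$ and $S=S_l^{(i)}=(V,G[{>}V])$. Let $U$ consist of $W_j$ and all of $\Xi$ except $S$. Block $j$ meets only one cell with residue $l$. So $U$ is a function of $G$ and of variables independent of $(G,V)$. Since $G$ is uniform whatever the value of $V$, the depth $V$ is independent of $(G,U)$. Also $I(G;W_j|\Xi)=I(G;U|S)$, because the rest of $\Xi$ is independent of $(G,S)$.

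Lemma~\ref{lem:prefix} thus applies to each of the $mB(L-1)$ pairs $(n,i)$. Adding the resulting inequalities gives
\begin{equation}\label{eq:ndis}
D_N(aR)\ge\frac{L-1}L(1-\eta)-\frac{p\,aR}{BL\log q}\qquad\text{for all }N.
\end{equation}

\emph{Choice of parameters.} Fix $t>0$. Take $K$ large and $p=t/K$. Next take $J$, $q$ and $L$ large and $\epsilon$ small. Finally take $B$ large, so that $pR/(BL\log q)$ is close to $p\mu$. By~\eqref{eq:ncen}, the upper bound on $D^*(R)$ is then arbitrarily close to $e^{-t}$. The lower bound~\eqref{eq:ndis} is arbitrarily close to $1-a\big(1-(1+t)e^{-t}\big)$. The ratio of the lower bound to the upper bound thus approaches
\[
a(1+t)-(a-1)e^t .
\]
For $a>1$ this equals $h(a)$ at $t=\log\frac a{a-1}$. For $a=1$ it equals $1+t$, which is unbounded.
\end{proof}

\section{Numerical examples}\label{sec:num}

The table lists the optimal distortion factors, with $g$ evaluated numerically. A quarter more rate than the centralized encoder already limits the loss to a factor of about two on every field.

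\begin{center}
\begin{tabular}{l|cccc}
rate factor $a$ & $1$ & $1.25$ & $2$ & $4$\\ \hline
Gaussian fields, $g(a)$ & $1.466$ & $1.268$ & $1.132$ & $1.057$\\
all fields, $h(a)$ & $\infty$ & $2.012$ & $1.386$ & $1.151$
\end{tabular}
\end{center}

Consider next the Gauss--Markov example of~\cite{klxl}, with $\rho(\tau)=e^{-|\tau|}$ and $D=0.1$. The largest $\theta$ allowed by~\eqref{eq:theta} is about $0.0353$. The analytic bounds of~\cite{klxl} then give about $400$ nats for the sum rate, and about $40$ nats for the excess over centralized coding.

The eigenvalues of this covariance are $2/(1+\nu_k^2)$, where $\nu_k+2\arctan\nu_k=k\pi$ for $k\ge1$. Reverse water-filling gives $R^*(0.1)\approx4.4$ and $R^*(0.1/\kappa)\approx6.5$ nats. By Corollary~\ref{cor:rate}, the optimal sum rate of a dense network lies between these two values. For a specific field one can also evaluate the test channel numerically, as is done in~\cite{klxl}. Theorem~\ref{thm:gauss} guarantees that the outcome is always within the same fixed factor in distortion of the centralized optimum.

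\section{Conclusions}\label{sec:concl}

In the dense limit, separate encoding of a mean-square continuous Gaussian field raises the mean square error by at most the factor $\kappa$ at equal rate. Stationary fields show that this constant is exact. We have found the whole worst-case tradeoff between extra rate and extra error, both for Gaussian fields and for general ones. In both classes, quantization through an additive Gaussian test channel followed by binning attains the tradeoff, with time sharing in the general case. No other distributed code has a better worst-case guarantee.

These results concern the worst case over a class, with noiseless samples and unrestricted blocklength. They do not determine $D_N(R)$ for an individual field, and they do not cover limited delay or interaction between sensors.

\appendix
\section{Proof of Lemma~\ref{lem:bt}}\label{app:bt}

We use the Berger--Tung theorem for finite alphabets~\cite{berger,hk}. Let $U_k'$ be obtained from $X_k'$ through independent channels, $1\le k\le N$, and let $\phi$ be any reconstruction function. Suppose that
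\[
\sum_{k\in A}R_k>I(\bX'_A;\bU'_A|\bU'_{A^c})\qquad\text{for all nonempty }A .
\]
Then distributed codes with these rates reproduce $\bX'$ with error arbitrarily close to that of $\phi(\bU')$. In particular, one may take each $R_k$ slightly above $I(X_k';U_k'|U_1',\ldots,U_{k-1}')$. These numbers add up to $I(\bX';\bU')$, and each is at most $I(X_k';U_k')$.

By martingale convergence, there is a coordinatewise quantizer $Q$, with finitely many interval cells, such that $\phi(Q(\bU))=\E[\bX|Q(\bU)]$ has error at most $\mmse(\gamma)+\epsilon/2$. Let $\bX^n$ be finite-valued coordinatewise quantizations of $\bX$ that converge to it almost surely and in mean square. Put $\bU^n=Q(\sqrt{\gamma/N}\,\bX^n+\bZ)$.

The transition probabilities from the input to the quantized output are continuous in the input. Bounded convergence therefore gives
\[
I(\bX^n;\bU^n)\to I(\bX;Q(\bU))\le\cI(\gamma),
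\]
and likewise
\[
\lim_nI(X^n_k;U^n_k)\le I(X(s_k);U_k)\le\frac{\gamma\,\Var X(s_k)}{2N}.
\]
Moreover $\Pr(\bU^n\ne Q(\bU))\to0$ and $\phi$ is bounded. So the error of $\phi(\bU^n)$ in reproducing $\bX^n$ tends to that of $\phi(Q(\bU))$ in reproducing $\bX$.

Apply the finite-alphabet theorem to $(\bX^n,\bU^n)$ for large $n$, and pass from $\bX^n$ to $\bX$ by the triangle inequality. This gives the required code. The last assertion of the lemma follows from the continuity of $d_N$. \qed

\end{document}
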